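\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\ab}{\mathrm{abs}}
\newcommand{\full}{\mathrm{full}}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Estimating a network from thresholded Gaussian correlations:\\ when the edgewise oracle can be beaten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le, Levin and Levina estimate a population network from $N$ binary realizations with independent edge errors. Their benchmark is an oracle that counts the votes for each edge. We ask whether this oracle is still optimal when, as in their fMRI application, each realization is obtained by thresholding absolute sample correlations. In our model every subject contributes $d$ independent Gaussian vectors with covariance $I+\lambda A/\sqrt d$, and the cutoff is $t/\sqrt d$, with $\lambda$ and $t$ fixed and known. The network $A$ has $n$ nodes and degrees at most $\Delta=o(\min\{\sqrt d,n\})$. We find the sharp number of realizations needed to recover $A$ with $o(n\Delta)$ errors in three regimes. If $d\ge 2n$, no estimator improves on the oracle's threshold. If $\Delta$ is fixed and $d=o(n)$, the threshold is strictly smaller and does not depend on the cutoff. If $\Delta\to\infty$ and $d\Delta=o(n)$, it is the same as if the raw time series were observed. The saving over the oracle then grows without bound as the error rates approach $1/2$. The main step shows that, for $d\Delta=o(n)$, one binary network determines the sample correlations up to a sign at each node and a vanishing relative error. Our estimators for short series use exhaustive search; a polynomial-time version beats the oracle when $d^2\Delta=o(n)$.
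\end{abstract}

\tableofcontents

\section{Introduction}

Samples of networks on a common set of nodes are routine in neuroimaging, and a basic task is to estimate the network that the subjects share. Le, Levin and Levina \cite{LLL} treat the observed adjacency matrices $A^{(1)},\dots,A^{(N)}$ as noisy copies of an unknown binary matrix $A$. Each non-edge is reported with probability $p$ and each edge is missed with probability $q$, independently across pairs. When these rates and the prior edge probability $w$ are known, the optimal estimator compares the vote count $\sum_m A^{(m)}_{ij}$ with a threshold. We call it the \emph{edgewise oracle}. The EM algorithm of \cite{LLL} learns the parameters block by block and approaches this oracle, so within that model there is little left to gain.

The brain networks analyzed in \cite{LLL}, however, are built by thresholding the absolute Pearson correlations of $n$ time series. All entries of one network are computed from the same $n$ vectors, so their errors are dependent. The authors single out independence as an assumption they do not expect to be relaxed, and they ask for methods that are insensitive to the cutoff. In this paper we study how far their oracle can be improved for networks built in this way. The answer depends on the length of the series.

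We first fix the model. Let $\cA_\Delta$ be the set of graphs on $n$ nodes with all degrees at most $\Delta\ge1$. We identify a graph with its adjacency matrix and with its edge set. Fix known constants $\lambda,t>0$, and for $A\in\cA_\Delta$ put
\[
\Sigma_A=I+\rho A,\qquad \rho=\lambda/\sqrt d .
\]
The \emph{raw series} of one subject is an $n\times d$ matrix with independent $N(0,\Sigma_A)$ columns. We denote its rows by $g_1,\dots,g_n$ and its law by $\P_A$. The subject's network $B$ is defined by
\begin{equation}\label{eq:model}
x_i=g_i/\|g_i\|,\qquad Z_{ij}=\sqrt d\,\ip{x_i}{x_j},\qquad B_{ij}=\one\{|Z_{ij}|>t\}\quad(i\neq j).
\end{equation}
The inner products $\ip{x_i}{x_j}$ have the joint law of the Pearson correlations of series of length $d+1$. We observe only $N$ independent copies $A^{(1)},\dots,A^{(N)}$ of $B$. Throughout,
\begin{equation}\label{eq:standing}
n,d\to\infty,\qquad \Delta=o(\sqrt d),
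\end{equation}
so that $\|\Sigma_A-I\|\le\rho\Delta\to0$. With $Z$ standard normal, the false positive and false negative rates converge to
\begin{equation}\label{eq:pq}
p=\P(|Z|>t),\qquad q=\P(|Z+\lambda|\le t).
\end{equation}
Every $(p,q)\in(0,1/2)^2$ arises from exactly one pair $(t,\lambda)$. Entry by entry, then, the limit is the model of \cite{LLL} with constant error rates. What changes is the dependence between entries.

Our main result, Theorem~\ref{thm:main}, gives the sharp number of realizations needed to recover a sparse $A$ in three regimes. When $d\ge2n$, the edgewise oracle is optimal. In fact, the whole of $B$ then says no more about $A_{ij}$ than $B_{ij}$ does, even to a statistician who knows the rest of $A$. When $d\Delta=o(n)$, the dependence is strong enough to undo the thresholding. For fixed $\Delta$, only the signs of the correlations are lost. For growing $\Delta$, the binary networks require the same number of subjects, to first order, as the raw series. At the baseline error rates in the simulations of \cite{LLL}, this is about a third of what the oracle requires.

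Later work on noisy networks includes \cite{Newman,CKY,LLoL}, whose main models also have independent errors across pairs. The effect of dependent errors on edge counts is studied in \cite{BKV}. We are not aware of earlier work that uses the dependence created by thresholding to lower the number of realizations. Sample size thresholds of the general form obtained here are familiar from variable selection with independent coordinates \cite{BNST}.

Our problem is also related to random geometric graphs. When $A$ is empty, $B$ is such a graph on the sphere, a viewpoint used for correlation screening in \cite{HR}. Spectral recovery of latent inner products is studied in \cite{ADC,EMP}, and in high dimension in \cite{LS,FZ,MMu,MWX}. For dense graphs with the one-sided rule $\one\{Z_{ij}>t\}$, it works for $d$ up to nearly $n$ \cite{LS}, and consistent recovery is impossible for $d\gtrsim n$ \cite{MZ}. Those methods use the linear component of the kernel. The two-sided rule \eqref{eq:model} has none. Its first informative eigenspace has dimension about $d^2/2$, which exceeds $n$ as soon as $d\gg\sqrt n$. We nevertheless recover the geometry for all $d=o(n)$ when $\Delta$ is fixed, using an approximate, dimension-free form of Wigner's theorem on maps that preserve absolute inner products.

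Finally, the comparison of a Wishart matrix with a matrix of independent entries requires $d\gg n^3$ \cite{BDER}, so it cannot give our lower bound. We use the second moment calculation of Mondelli and Montanari for phase retrieval \cite{MM}, which is the source of the constant $2$. We combine it with the planting trick \cite{ACO} and the two-copy argument of \cite{DF}. The closest earlier statement is due to Mao, Wu and Xu \cite{MWX}. For smooth kernels and independent latent points in high dimension, they use posterior overlaps to show that the graph says little more about an inner product than the corresponding edge does.

\section{Optimal estimates and the role of the series length}

\subsection{Three ways to observe one pair}

In the limit, $Z_{ij}$ is $N(0,1)$ on a non-edge and $N(\lambda,1)$ on an edge. We may observe this variable, its absolute value, or only the bit $B_{ij}$. The respective likelihood ratios are
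\[
\ell_\full(z)=e^{\lambda z-\lambda^2/2},\qquad
\ell_\ab(z)=e^{-\lambda^2/2}\cosh(\lambda z),\qquad
\ell_\bin(b)=\Big(\frac{1-q}{p}\Big)^{b}\Big(\frac{q}{1-p}\Big)^{1-b}.
\]
The corresponding Kullback--Leibler divergences are
\[
D_\full=\frac{\lambda^2}{2},\qquad
D_\ab=\E\log\ell_\ab(Z+\lambda),\qquad
D_\bin=(1-q)\log\frac{1-q}{p}+q\log\frac{q}{1-p}.
\]
Neither reduction is sufficient, so $D_\bin<D_\ab<D_\full$. Only $D_\bin$ involves the cutoff. In this notation the edgewise oracle of \cite[Section 2.1]{LLL} is
\begin{equation}\label{eq:oracle}
\hat A_{ij}=\one\Big\{\prod_{m=1}^N\ell_\bin\big(A^{(m)}_{ij}\big)\ge\frac{1-w}{w}\Big\}.
\end{equation}
From now on we take $w=\Delta/n$.

\subsection{The number of realizations}

Let $|\hat A\triangle A|$ be the number of pairs on which $\hat A$ and $A$ differ. A possibly randomized estimator is \emph{consistent} if $\max_{A\in\cA_\Delta}\E_A|\hat A\triangle A|=o(n\Delta)$. We call $N^*$ the \emph{threshold} if the following holds for every fixed $\varepsilon\in(0,1)$. When $N\ge(1+\varepsilon)N^*$, a consistent estimator exists. When $N\le(1-\varepsilon)N^*$, the maximal risk of every estimator is at least a constant multiple of $n\Delta$.

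\begin{theorem}[Sharp thresholds]\label{thm:main}
Assume \eqref{eq:standing} and $\Delta=o(n)$.
\begin{enumerate}
\item[(i)] If $d\ge2n$, the threshold is $\log(n/\Delta)/D_\bin$, and the edgewise oracle attains it.
\item[(ii)] If $\Delta$ is fixed and $d=o(n)$, the threshold is $\log(n/\Delta)/D_\ab$.
\item[(iii)] If $\Delta\to\infty$ and $d\Delta=o(n)$, the threshold is $\log(n/\Delta)/D_\full$. It is unchanged if the raw series are observed.
\end{enumerate}
In all three cases, the threshold of the edgewise oracle itself is $\log(n/\Delta)/D_\bin$.
\end{theorem}

The proof is given in Appendix~\ref{ap:thresholds}. The lower bounds are proved for the Bayes risk under any prior with independent edges of probabilities $W_{ij}\in[cw,w/4]$, conditioned on $\cA_\Delta$, where $c>0$ is fixed. They therefore cover stochastic block models of this density, conditioned on the degree bound, even when the communities are known.

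\subsection{Long series}

Part (i) follows from a stronger statement, which holds at every network and every pair (the proof is in Appendix~\ref{ap:long}).

\begin{theorem}[One entry is asymptotically sufficient]\label{thm:long}
Assume \eqref{eq:standing} and $d\ge2n$. For $A\in\cA_\Delta$ and a pair $e\notin A$, let $\Lambda_{A,e}(B)$ be the likelihood ratio of the whole network $B$ under $A+e$ against $A$. Then
\[
\max_{A,e}\ \E_A\big|\Lambda_{A,e}(B)-\ell_\bin(B_e)\big|\to0 .
\]
\end{theorem}

For fixed $N$, the likelihood ratio of the sample is therefore close in $L^1$ to the product in \eqref{eq:oracle}. Hence the likelihood ratio test of \cite[Section 2.2]{LLL} remains asymptotically most powerful, even among tests that know all other entries of $A$. Theorem~\ref{thm:long} does not require $\Delta=o(n)$, and it covers all graphs when $d\gg n^2$.

\section{The estimation algorithm}\label{sec:algorithm}

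We now assume $d\Delta=o(n)$. We first estimate the correlations of each subject from that subject's network, and then combine the subjects.

\subsection{Recovering the correlations from one network}\label{sec:one}

For unit vectors in $\R^d$, let $b(x,y)=\one\{\sqrt d\,|\ip xy|>t\}$. An \emph{array} is a matrix whose rows are unit vectors in $\R^d$. For an array $Y$ with rows $y_u$, write $b_Y(x)=(b(y_u,x))_u$. Let $\ham$ denote the fraction of coordinates in which two binary vectors differ.

Let $\psi(r)$ be the probability that exactly one of two standard normal variables with correlation $r$ exceeds $t$ in absolute value. Call $Y$ \emph{$\eta$-regular} if
\[
\big|\ham(b_Y(x),b_Y(x'))-\psi(\ip x{x'})\big|\le\eta\quad\text{for all unit vectors }x,x'.
\]
This is a two-sided analogue of the uniform tessellations of \cite{PV}.

Set $M=\lceil\sqrt{nd/\Delta}\,\rceil$ and $k=\lceil\sqrt{Md}\,\rceil$, so that $d\ll k\ll M\ll n/\Delta$. For an array $X$ with $M$ rows, let $U$ index the first $k$ rows and $V$ the others. Call $X$ \emph{admissible} if
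\begin{enumerate}
\item[(a)] $X$ and its subarray $X_U$ are $\eta_n$-regular;
\item[(b)] $\|(d/M)X^{\mathsf T}X-I\|\le\eta_n$;
\item[(c)] the empirical distribution function of $(\sqrt d\ip{x_u}{x_v})_{u\in U,v\in V}$ is uniformly within $\eta_n$ of the standard normal one.
\end{enumerate}
Here $\eta_n\to0$ slowly enough that an array of independent uniform rows is admissible with probability tending to one. Appendix~\ref{ap:prelim} shows that such a sequence exists. The estimator has four steps, and ties are broken by a fixed rule.
\begin{enumerate}
\item Draw two disjoint ordered sets $R,R'$ of $M$ nodes each, uniformly at random.
\item Among admissible arrays indexed by $R$, find one, $\hat X$, whose bits $b(\hat x_u,\hat x_v)$ disagree with $B_{uv}$ on the fewest pairs in $U\times V$.
\item For each $v\notin R$, find a unit vector $\hat x_v$ minimizing $\ham\big(b_{\hat X}(\hat x_v),(B_{uv})_{u\in R}\big)$.
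\item For $i,j\notin R\cup R'$, form the array $(\hat x_v)_{v\in R'\cup\{i,j\}}$. Let $\Pi_{ij}$ project onto its right singular vectors with singular values at most $2\sqrt{M/d}$, and put $\hat Z_{ij}=\sqrt d\,\ip{\hat x_i}{\Pi_{ij}\hat x_j}$. For the remaining pairs put $\hat Z_{ij}=0$.
\end{enumerate}

\subsection{Combining the realizations}

Apply these steps to each subject with independent randomization, obtaining $\hat Z^{(1)},\dots,\hat Z^{(N)}$. For fixed $\Delta$ we use
\begin{equation}\label{eq:absrule}
\hat A_{ij}=\one\Big\{\prod_{m=1}^N\ell_\ab\big(\min\{|\hat Z^{(m)}_{ij}|,K\}\big)\ge\frac{1-w}{w}\Big\},
\end{equation}
where $K$ is a large constant. For growing $\Delta$ we estimate the missing signs together with the network. Let $\bar Z^{(m)}_{ij}$ be $\hat Z^{(m)}_{ij}$ clipped to $[-K_n,K_n]$, where $K_n\to\infty$ slowly. Take a constant $a$ slightly below $\lambda$, and let $\hat A$ be the graph $H$ in a maximizer of
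\begin{equation}\label{eq:signrule}
\sum_{\{i,j\}\in H}\ \sum_{m=1}^N\big(\tau_i^{(m)}\tau_j^{(m)}\bar Z^{(m)}_{ij}-a\big)
\qquad\text{over } H\in\cA_\Delta,\ \ \tau\in\{\pm1\}^{n\times N}.
\end{equation}

\subsection{A theoretical guarantee}

Replacing $g_i$ by $-g_i$ does not change $B$. The next theorem, proved in Appendix~\ref{ap:short}, shows that these sign changes are asymptotically the only ambiguity.

\begin{theorem}[Thresholding can be undone]\label{thm:short}
Assume \eqref{eq:standing} and $d\Delta=o(n)$. There are signs $s_1,\dots,s_n$, which are functions of the raw series and of $R$, such that for every $\varepsilon>0$,
\[
\max_{A\in\cA_\Delta}\ \max_{i\ne j}\ \P_A\big(|\hat Z_{ij}-s_is_jZ_{ij}|>\varepsilon\big)\to0 .
\]
\end{theorem}

It matters that the bound holds for each pair. The edges of $A$ are a vanishing fraction of all pairs, so a bound on the average error would say nothing about them.

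For shorter series, the search can be replaced by a count of common neighbors. Let $p_d$ be the exact false positive rate, and let $\varphi$ be the standard normal density. Draw a random set $R$ of $\lceil d\sqrt{n/\Delta}\,\rceil$ nodes and put
\begin{equation}\label{eq:fast}
\hat Y_{ij}=\bigg(1+\frac{d}{2t^2\varphi(t)^2\,|R|}\sum_{u\in R\setminus\{i,j\}}(B_{iu}-p_d)(B_{ju}-p_d)\bigg)_+^{1/2}.
\end{equation}

\begin{proposition}[A polynomial-time version]\label{prop:fast}
Assume \eqref{eq:standing} and $d^2\Delta=o(n)$. Then $\hat Y_{ij}-|Z_{ij}|\to0$ in probability, uniformly over $A\in\cA_\Delta$ and $i\neq j$. For each $\varepsilon>0$ and a suitable $K$, the rule \eqref{eq:absrule} with $\hat Y$ in place of $\hat Z$ is consistent when $N\ge(1+\varepsilon)\log(n/\Delta)/D_\ab$.
\end{proposition}

\section{Numerical values}

Table~\ref{tab} evaluates the constants from their formulas; it is not a simulation. The last column is the factor by which the edgewise oracle's threshold exceeds the optimal one in case (iii) of Theorem~\ref{thm:main}. The second row uses the baseline error rates of \cite[Section 4.1]{LLL}.

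\begin{table}[ht]
\centering
\begin{tabular}{cc|cc|cc|c}
$p$&$q$&$t$&$\lambda$&$D_\bin$&$D_\full$&$D_\full/D_\bin$\\\hline
0.10&0.10&1.64&2.93&1.76&4.28&2.4\\
0.25&0.20&1.15&1.99&0.666&1.98&3.0\\
0.40&0.40&0.84&1.01&0.081&0.51&6.3\\
0.45&0.45&0.76&0.70&0.020&0.24&12
\end{tabular}
\caption{Information per subject, rounded.}\label{tab}
\end{table}

The factor is unbounded. Let $p=q=(1-\gamma)/2$ and $\gamma\to0$. Then $t$ tends to a positive constant, and \eqref{eq:pq} gives $\gamma\sim\lambda^2t\varphi(t)$. Hence $D_\bin\sim2\gamma^2$ and $D_\full\sim\gamma/(2t\varphi(t))$. The coefficient of $\log(n/\Delta)$ thus drops from order $\gamma^{-2}$ to order $\gamma^{-1}$.

\section{Discussion}

For thresholded Gaussian correlation networks, the error rates alone do not determine how hard it is to estimate the population network. With long series, treating the errors as independent costs nothing to first order. With short series, the pattern of false edges encodes the correlations that the threshold removed, and the optimal sample size does not depend on the cutoff.

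Several questions remain open. For fixed $\Delta$ the transition takes place at $d$ of order $n$, but we do not know its exact location. For growing $\Delta$, the range $n/\Delta\lesssim d<2n$ is not covered. We have no efficient algorithm that attains $D_\full$, or that attains $D_\ab$ outside the range of Proposition~\ref{prop:fast}. Our results are asymptotic and assume independent time points and equal, weak correlations, so they do not predict the gain on a particular fMRI data set.

\appendix

\section{Long series}\label{ap:long}

\subsection{Preliminaries}

In all the appendices we argue along an arbitrary sequence of graphs and pairs, which gives the stated uniformity. Constants $C$ may depend on $t$ and $\lambda$. Let $\sigma$ be the uniform distribution on the unit sphere of $\R^d$, and put
\[
\chi(x,y)=\frac{b(x,y)-p_d}{\sqrt{p_d(1-p_d)}}.
\]
Let $c_l$ be the coefficients of $(\one\{|z|>t\}-p)/\sqrt{p(1-p)}$ in the orthonormal Hermite basis, and set $\kappa(r)=\sum_lc_l^2r^l$. Only even $l\ge2$ occur, $\sum_l c_l^2=1$, and $c_2^2=2t^2\varphi(t)^2/(p(1-p))$. Therefore $0\le\kappa(r)\le r^2$. Moreover, $\psi=2p(1-p)(1-\kappa)$ is a continuous, strictly decreasing function of $|r|$ that vanishes at $|r|=1$.

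For $y\sim\sigma$, the projection of $\sqrt d\,y$ on a plane converges in total variation to a standard normal vector. Thus, uniformly in $x,x'$,
\begin{equation}\label{eq:kappa}
\begin{aligned}
\int\chi(x,y)\chi(x',y)\,d\sigma(y)&=\kappa(\ip x{x'})+o(1),\\
\sigma\{y:b(x,y)\ne b(x',y)\}&=\psi(\ip x{x'})+o(1).
\end{aligned}
\end{equation}

\begin{lemma}[Adding one edge]\label{lem:edge}
Assume \eqref{eq:standing}. Let $A\in\cA_\Delta$ and $e\notin A$, and let $L=d\P_{A+e}/d\P_A$ be the likelihood ratio of the raw series. Then $\E_AL^2\le C$ for large $d$, and $\E_A|L-\ell_\full(Z_e)|\to0$. In particular, $\P_{A+e}(E)\le C\,\P_A(E)^{1/2}$ for every event $E$.
\end{lemma}

\begin{proof}
Take $e=\{1,2\}$, and let $F$ be the adjacency matrix of this single edge. Put $F_1=\Sigma_A^{-1/2}F\Sigma_A^{-1/2}$ and $F_2=\Sigma_A^{1/2}F\Sigma_A^{1/2}$. Both are within $O(\rho\Delta)$ of $F$ in Frobenius norm. So the two nonzero eigenvalues $f_1,f_2$ of $F_1$ tend to $1$ and $-1$.

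Under $\P_A$, write the columns of the raw series as $\Sigma_A^{1/2}y_s$, with $y_s$ standard normal. Diagonalizing $F_1$ gives
\[
\log L=\sum_{l=1}^2\Big[\frac{\rho f_l}{2(1+\rho f_l)}\,Q_l-\frac d2\log(1+\rho f_l)\Big],
\]
where $Q_1,Q_2$ are independent chi-square variables with $d$ degrees of freedom. Their moment generating function gives $\E_AL^2\le C$. A Taylor expansion gives
\[
\log L=\frac\rho2\sum_{s=1}^d\big(y_s^{\mathsf T}F_1y_s-\tr F_1\big)-\frac{\lambda^2}2+o_P(1).
\]
Replacing $F_1$ by $F_2$ changes the first term by a centered variable of variance $\lambda^2\|F_1-F_2\|_F^2/2\to0$. Since $\tr F_2=2(\Sigma_A)_{12}=0$, that term becomes $\rho\ip{g_1}{g_2}=\lambda Z_e+o_P(1)$.

Under $\P_A$ the vectors $x_1,x_2$ are independent and uniform, so $\E_Ae^{\theta Z_e}\le e^{\theta^2/2}$ for all $\theta$. Both $L$ and $\ell_\full(Z_e)$ are thus bounded in $L^2$, and their difference tends to zero in $L^1$. The last claim is the Cauchy--Schwarz inequality.
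\end{proof}

We also need the following case of \cite[Theorem 1]{CDP}. Suppose that the standard normal vectors $g_u\in\R^d$ are jointly Gaussian, with joint covariance at most $\beta I$. Then for measurable $f\ge0$,
\begin{equation}\label{eq:CDP}
\E\prod_uf(g_u)\le\prod_u\big(\E f(g_u)^\beta\big)^{1/\beta}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:long}}

Take $e=\{1,2\}$ and work under $\P_A$. Let $\cF$ be generated by $(g_u,B_{1u})_{u\ge3}$. Let $x_1'$ be drawn from the conditional law of $x_1$ given $\cF$, conditionally independently of everything else.

\medskip\noindent\emph{Step 1: $\ip{x_1}{x_1'}\to0$ in probability.}
Let $\pi(x)$ be the conditional density of $x_1$ given $(g_u)_{u\ge3}$, with respect to $\sigma$. The mutual information between $g_1$ and $(g_u)_{u\ge3}$ is $-\frac d2\log(1-O(\rho^2\Delta))=O(\Delta)$. Hence $\E(\log\pi(x_1))_+=O(\Delta)=o(\sqrt d)$. With probability tending to one, both $\pi(x_1)$ and $\pi(x_1')$ are therefore at most $e^{\sqrt d}$.

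Let $\mathbb Q$ be the law on $\cF$ under which $(g_u)_{u\ge3}$ is unchanged and the $B_{1u}$ are Bernoulli$(p_d)$, independent of it and of each other. Put
\[
L_x=\prod_{u\ge3}\frac{\one\{B_{1u}=b(x,x_u)\}}{p_d^{B_{1u}}(1-p_d)^{1-B_{1u}}},\qquad \bar L=\int\pi(x)L_x\,d\sigma(x).
\]
Then $\bar L=d\P_A/d\mathbb Q$ on $\cF$, and the conditional density of $x_1$ given $\cF$ is $\pi(x)L_x/\bar L$. Also $\P_A(\bar L<\delta)\le\delta$. For fixed $\delta,\eta\in(0,1)$ it follows that
\begin{equation}\label{eq:plant}
\P\big(|\ip{x_1}{x_1'}|>\eta\big)\le o(1)+\delta+\frac{e^{2\sqrt d}}{\delta}\iint_{|\ip x{x'}|>\eta}\E_{\mathbb Q}[L_xL_{x'}]\,d\sigma(x)\,d\sigma(x').
\end{equation}

Summing over the bits gives $\E_{\mathbb Q}L_xL_{x'}=\E\prod_{u\ge3}f(x_u)$, where $f(y)=1+\chi(x,y)\chi(x',y)\in[0,C]$. Write $r=\ip x{x'}$. By \eqref{eq:kappa}, $\int f\,d\sigma\le1+r^2+o(1)$. Apply \eqref{eq:CDP} with $\beta=1+\rho\Delta\to1$, and use $f^\beta\le C^{\beta-1}f$ and $n\le d/2$. This gives
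\[
\E_{\mathbb Q}L_xL_{x'}\le e^{o(d)}(1+r^2)^{d/2}.
\]
Under $\sigma\otimes\sigma$, the density of $r$ is $O(\sqrt d)\,(1-r^2)^{(d-3)/2}$. The integral in \eqref{eq:plant} is thus at most $e^{o(d)}(1-\eta^4)^{(d-3)/2}$. Since $\delta$ is arbitrary, Step 1 follows.

\medskip\noindent\emph{Step 2: $Z_{12}$ is conditionally normal.}
Let $\cF'$ be generated by $\cF$ and $g_2$. We claim that for every bounded, almost everywhere continuous $h$,
\begin{equation}\label{eq:cond}
\E\big|\E[h(Z_{12})\mid\cF']-\E h(Z)\big|\to0 .
\end{equation}

Since $A_{12}=0$, the partial correlation of nodes $1$ and $2$ given the other nodes is $O(\rho^2\Delta)$. Let $\tilde\P$ be the law that makes $g_1$ and $g_2$ conditionally independent given $(g_u)_{u\ge3}$ and keeps their conditional marginals. The Kullback--Leibler divergence of $\P_A$ from $\tilde\P$ is $O(d\rho^4\Delta^2)=o(1)$. The left side of \eqref{eq:cond} is the supremum of $\E[\zeta\,(h(Z_{12})-\E h(Z))]$ over $\cF'$-measurable $\zeta$ with $|\zeta|\le1$. By Pinsker's inequality, it suffices to prove \eqref{eq:cond} under $\tilde\P$. Step 1 does not involve $g_2$ and is unaffected.

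Under $\tilde\P$ we have $g_2=\mu+(1-o(1))\xi$, where $\mu=\E[g_2\mid g_u,\,u\ge3]$ and $\xi$ is standard normal and independent of $(\cF,x_1,x_1')$. Each coordinate of $\mu$ has variance $O(\rho^2\Delta)$, and its covariance with the same coordinate of $g_1$ is $O(\rho^2\Delta)$. Therefore
\[
\ip{x_1}\mu=O_P\big(\sqrt d\rho^2\Delta+\rho\sqrt\Delta\big)=o_P(1).
\]
The same holds for $x_1'$, because $(x_1',\mu)$ has the law of $(x_1,\mu)$. With $Z_{12}'=\sqrt d\ip{x_1'}{x_2}$, we get
\[
(Z_{12},Z_{12}')=(\ip{x_1}\xi,\ip{x_1'}\xi)+o_P(1).
\]
By Step 1 this converges to a pair of independent standard normal variables. Given $\cF'$, the variables $Z_{12}$ and $Z_{12}'$ are independent and identically distributed. So the first two moments of $\E[h(Z_{12})\mid\cF']$ tend to $\E h(Z)$ and $(\E h(Z))^2$, which proves \eqref{eq:cond}.

\medskip\noindent\emph{Step 3: conclusion.}
Let $\cF''$ be generated by $\cF'$ and $B_{12}$. The whole of $B$ is $\cF''$-measurable. Let $h=\min\{\ell_\full,K\}$. Apply \eqref{eq:cond} to the indicators of $\{|z|>t\}$ and $\{|z|\le t\}$, and to their products with $h$. By Bayes' formula, $\E[h(Z_{12})\mid\cF'']$ is within $o(1)$ in $L^1$ of $\bar h(B_{12})$, where $\bar h(b)$ is the mean of $h(Z)$ given $\one\{|Z|>t\}=b$. Letting $K\to\infty$ and using Lemma~\ref{lem:edge}, we obtain
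\[
\E_A\big|\E_A[L\mid\cF'']-\ell_\bin(B_{12})\big|\to0 .
\]
Since $\Lambda_{A,e}(B)=\E_A[L\mid B]$, Jensen's inequality completes the proof. \qed

\section{Recovery of the correlations}\label{ap:short}

\subsection{Preliminaries}\label{ap:prelim}

We use three standard facts; see \cite[Chapters 4, 5 and 8]{Ver}.
\begin{enumerate}
\item[(F1)] Over a class of sets of VC dimension $v$, the largest deviation of the empirical frequencies of $k$ independent, identically distributed points from their probabilities is $O_P(\sqrt{v/k})$.
\item[(F2)] If $X$ has $M\ge d$ independent rows with law $\sigma$, then $\|(d/M)X^{\mathsf T}X-I\|=O_P(\sqrt{d/M})$.
\item[(F3)] A $1$-Lipschitz function on the sphere deviates from its median by at least $s$ with $\sigma$-probability at most $2e^{-cds^2}$. Hence, if $\sigma(E)\ge e^{-o(d)}$, the distance from a uniform point to $E$ is $o_P(1)$.
\end{enumerate}

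The sets $\{y:b(x,y)\neq b(x',y)\}$ are Boolean combinations of four half-spaces, so they form a class of VC dimension $O(d)$. By (F1) and \eqref{eq:kappa}, independent uniform rows satisfy condition (a) of Section~\ref{sec:one} with error $o_P(1)$. The same is true of (b), by (F2). It is true of (c) because the inner products are pairwise independent. A suitable sequence $\eta_n$ therefore exists.

\subsection{An approximate Wigner theorem}

Given arrays $Y,Y'$ of the same size, say that a unit vector $x'$ is an \emph{$\eta$-match} of $x$ if $\ham(b_Y(x),b_{Y'}(x'))\le\eta$. The next lemma says that, outside an exponentially small set, matches are given up to sign by one linear map. We fix the signs with a reference vector, as in Bargmann's proof of Wigner's theorem \cite{Barg}. Linearity then comes from a Hermite expansion, as in Gaussian linearity testing \cite{KM}.

\begin{lemma}[Matches are nearly linear]\label{lem:wigner}
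For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $d\ge1/\eta$, and let $Y,Y'$ be $\eta$-regular arrays of the same size. Then there are an orthogonal projection $\Pi$ of rank at least $(1-\varepsilon)d$ and a matrix $T$ with $\|T\|\le\varepsilon^{-1/2}$ such that the set
\[
\mathcal B=\big\{x:\ x\text{ has an $\eta$-match }x'\text{ with }\min_{s=\pm1}\|\Pi x'-sTx\|>\varepsilon\big\}
\]
satisfies $\sigma(\mathcal B)\le e^{-\eta d}$.
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence with $\eta\to0$, $d\to\infty$ and $\eta$-regular $Y,Y'$, along which $\sigma(\mathcal B)>e^{-\eta d}$ for every permitted choice of $(\Pi,T)$.

\medskip\noindent\emph{Step 1: a map that preserves absolute inner products.}
Let $\Phi(x)$ be a unit vector minimizing $\ham(b_Y(x),b_{Y'}(\cdot))$, chosen as a function of $b_Y(x)$. Let $\delta(x)$ be the minimum. The points that have an $\eta$-match form a set of measure more than $e^{-\eta d}$. By (F3), a uniform $x$ is within $o_P(1)$ of such a point. Regularity of $Y$ then gives $\delta(x)=o_P(1)$.

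By the triangle inequality and the regularity of both arrays,
\[
\big|\psi(\ip{\Phi(x)}{\Phi(y)})-\psi(\ip xy)\big|\le\delta(x)+\delta(y)+2\eta .
\]
Since $\psi$ is continuous and strictly monotone in $|r|$, it follows that
\begin{equation}\label{eq:abs}
|\ip{\Phi(x)}{\Phi(y)}|=|\ip xy|+o_P(1)
\end{equation}
whenever $x$ and $y$ are each uniform, whatever their joint law.

\medskip\noindent\emph{Step 2: fixing the signs.}
Let $z\sim\sigma$. Given $z$, let $x$ be uniform on the unit sphere of $z^\perp$. Then $x$ and $v_x=(x+z)/\sqrt2$ both have law $\sigma$. By \eqref{eq:abs}, $\Phi(x)$ and $\Phi(z)$ are asymptotically orthogonal, and the unit vector $\Phi(v_x)$ has inner product $\pm1/\sqrt2+o_P(1)$ with each of them. Let $F_z(x)=\Phi(x)$ if these two inner products have the same sign, and $F_z(x)=-\Phi(x)$ otherwise. Then, in norm,
\[
\Phi(v_x)=\pm\big(F_z(x)+\Phi(z)\big)/\sqrt2+o_P(1).
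\]
Let $y$ also be uniform on the sphere of $z^\perp$, with any dependence on $x$. Applying \eqref{eq:abs} to $v_x$ and $v_y$ gives $|1+\ip{F_z(x)}{F_z(y)}|=|1+\ip xy|+o_P(1)$. Both quantities inside the absolute values are nonnegative, so
\begin{equation}\label{eq:signed}
\ip{F_z(x)}{F_z(y)}=\ip xy+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 3: linearity.}
Let $\xi$ be standard normal in $z^\perp$. Let $\omega_l(z)$ be the squared $L^2$ norm of the Hermite component of degree $l$ of the map $\xi\mapsto F_z(\xi/\|\xi\|)$. Then $\sum_l\omega_l(z)=1$. Apply \eqref{eq:signed} to the normalizations of two such Gaussian vectors with correlation $r$. Taking expectations gives $\sum_lr^l\,\E\omega_l\to r$. The choice $r=0$ gives $\E\omega_0\to0$. The choice $r=1/2$ then gives
\[
\tfrac12\le\tfrac12\E\omega_1+\tfrac14(1-\E\omega_1)+o(1),
\]
so $\E\omega_1\to1$.

By Markov's inequality we can fix $z$, along the sequence, so that $\omega_1(z)\to1$ and $\delta(y)=o_P(1)$ for $y$ uniform on the sphere of $z^\perp$. Write the component of degree one as $T_0\xi/\sqrt d$, with $T_0z=0$. Then $\|T_0\|_F^2=d\,\omega_1(z)\le d$. Since $\|\xi\|/\sqrt d\to1$, there is a set $\mathcal G$ of measure $1-o(1)$ in the sphere of $z^\perp$ on which, uniformly,
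\[
\delta(y)=o(1),\qquad\min_{s=\pm1}\|\Phi(y)-sT_0y\|=o(1).
\]
At most $\varepsilon d$ singular values of $T_0$ exceed $\varepsilon^{-1/2}$. Let $\Pi$ remove the corresponding left singular directions, and put $T=\Pi T_0$. This is a permitted choice.

\medskip\noindent\emph{Step 4: the contradiction.}
A uniform point of the full sphere is within $o_P(1)$ of its normalized projection on $z^\perp$, and hence of $\mathcal G$. By (F3) it is also within $o_P(1)$ of $\mathcal B$. So there are $x\in\mathcal B$ and $y\in\mathcal G$ with $\|x-y\|=o(1)$. For any $\eta$-match $x'$ of $x$,
\[
\ham\big(b_{Y'}(x'),b_{Y'}(\Phi(y))\big)\le\eta+\ham(b_Y(x),b_Y(y))+\delta(y)=o(1).
\]
Regularity of $Y'$ gives $x'=\pm\Phi(y)+o(1)$. Hence $\Pi x'=\pm Ty+o(1)=\pm Tx+o(1)$, which contradicts $x\in\mathcal B$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $X$ have $M$ independent rows with law $\sigma$. Let $\delta_n\to0$ and fix $\varepsilon\in(0,1)$. With probability tending to one, the following holds for every admissible $X'$ whose bits differ from those of $X$ on at most a fraction $\delta_n$ of $U\times V$. There are an orthogonal matrix $O$ and signs $s_v$ with
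\[
\sum_{v=1}^M\|x_v'-s_vOx_v\|^2\le C\varepsilon M .
\]
\end{lemma}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:wigner}, and let $\zeta\in(0,1)$ be a small constant. Measure the distance between arrays by the largest distance between corresponding rows. The set of $\eta$-regular arrays with $k$ rows contains a $\zeta$-net $\mathcal N$ of size at most $(3/\zeta)^{kd}$.

Condition on $Y=X_U$, which is $\eta$-regular with probability tending to one. For each $Y'\in\mathcal N$, Lemma~\ref{lem:wigner} supplies $\Pi$, $T$ and $\mathcal B$. The probability that more than $\varepsilon^2M$ of the rows $x_v$, $v\in V$, lie in $\mathcal B$ is at most $2^Me^{-\eta\varepsilon^2dM}$. Since $k=o(M)$ and $d\to\infty$, with probability tending to one this happens for no $Y'\in\mathcal N$. We work on that event, and assume also that $X$ is admissible.

Given $X'$, choose $Y'\in\mathcal N$ within $\zeta$ of $X'_U$. By (b), the average of $d\ip{y_u'-x_u'}{x_v'}^2$ over $U\times V$ is at most $2\zeta^2$ for large $n$. Replacing $x_u'$ by $y_u'$ can change a bit in only two cases. Either the scaled inner product moves by more than $\zeta^{2/3}$, or it was within $\zeta^{2/3}$ of $\pm t$. By Markov's inequality and (c), these cases cover a fraction at most $C\zeta^{2/3}+o(1)$ of $U\times V$. We may thus fix $\zeta$, depending only on $\varepsilon$ and $\eta$, so that for large $n$
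\[
\frac1{|V|}\sum_{v\in V}\ham\big(b_Y(x_v),b_{Y'}(x_v')\big)\le\varepsilon^2\eta .
\]
Then $x_v'$ is an $\eta$-match of $x_v$ for all but $\varepsilon^2M$ indices in $V$.

It follows that all but $3\varepsilon^2M$ of the $M$ rows satisfy $\|\Pi x_v'-s_vTx_v\|\le\varepsilon$ for some sign $s_v$. On the other rows put $s_v=1$; there this norm is at most $2\varepsilon^{-1/2}$. Also $\|X'(I-\Pi)\|_F^2\le2\varepsilon M$ by (b). With $S=\operatorname{diag}(s_v)$, we obtain
\begin{equation}\label{eq:span}
\|X'-SXT^{\mathsf T}\|_F^2\le C\varepsilon M .
\end{equation}

Let $Q$ and $Q'$ be the factors with orthonormal columns in the polar decompositions of $SX$ and $X'$. By (b), these two arrays are within $o(\sqrt M)$ in Frobenius norm of $\sqrt{M/d}\,Q$ and $\sqrt{M/d}\,Q'$. So \eqref{eq:span} gives $\|(I-QQ^{\mathsf T})Q'\|_F^2\le C\varepsilon d$. If $\alpha_l\in[0,1]$ are the singular values of $Q^{\mathsf T}Q'$, then
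\[
\min_O\|Q'-QO^{\mathsf T}\|_F^2=2\sum_l(1-\alpha_l)\le2\sum_l(1-\alpha_l^2)=2\|(I-QQ^{\mathsf T})Q'\|_F^2 .
\]
Multiplying by $M/d$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}

Let $O$ be a measurably chosen orthogonal minimizer of $\sum_{u\in R}\min_{s=\pm1}\|\hat x_u-sOx_u\|^2$. For every node $v$, let $s_v$ be the sign of $\ip{\hat x_v}{Ox_v}$, with zero counted as positive. These definitions do not involve $A$. By Lemma~\ref{lem:edge}, it is therefore enough to treat a pair with $A_{ij}=0$.

Call a node of $R\cup R'\cup\{i,j\}$ \emph{free} if it has no $A$-neighbor in this set. Since $M\Delta/n\to0$, the following holds with probability tending to one. The nodes $i,j$ lie outside $R\cup R'$ and are free, and so are all but a vanishing fraction of the nodes in each of $U$, $R$ and $R'$. Condition on such $R,R'$. The vectors of the free nodes are then independent and uniform, and independent of the other vectors in the set.

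\medskip\noindent\emph{The nodes of $R$.}
Replace the rows of $X_R=(x_u)_{u\in R}$ that are not free by fresh uniform vectors. The resulting array $X$ has independent uniform rows, so it is admissible with probability tending to one. Its bits agree with $B$ on all but a vanishing fraction of $U\times V$. By minimality the same is true of $\hat X$, so the bits of $\hat X$ and $X$ differ on a vanishing fraction. Lemma~\ref{lem:rigid}, with $\varepsilon$ arbitrary, gives
\begin{equation}\label{eq:anchors}
\frac1M\sum_{u\in R}\|\hat x_u-s_uOx_u\|^2=o_P(1).
\end{equation}

\medskip\noindent\emph{The other free nodes.}
Let $v\notin R$ be free. Then $x_v$ is uniform and independent of $(X_R,\hat X,O)$. The conditional mean of
\[
\frac dM\sum_{u\in R}\big(\ip{\hat x_u}{Ox_v}-s_u\ip{x_u}{x_v}\big)^2
\]
is therefore the left side of \eqref{eq:anchors}. The limit law of $Z_{uv}$ has no atoms, so
\[
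\ham\big(b_{\hat X}(Ox_v),(B_{uv})_{u\in R}\big)=o_P(1).
\]
By minimality, $\ham(b_{\hat X}(Ox_v),b_{\hat X}(\hat x_v))=o_P(1)$. Regularity of $\hat X$ now gives
\begin{equation}\label{eq:locate}
\E\|\hat x_v-s_vOx_v\|^2\to0 .
\end{equation}

\medskip\noindent\emph{The inner product.}
Let $\hat Q$ be the array in step 4 of the algorithm, and write $\Pi=\Pi_{ij}$. Let $Q$ have the same shape, with row $s_vOx_v$ if $v$ is free and a zero row otherwise. By \eqref{eq:locate}, $\|\hat Q-Q\|_F^2=o_P(M)$. By (F2), $\|Q\|\le\frac32\sqrt{M/d}$ with probability tending to one.

On that event, the definition of $\Pi$ gives $\|Q(I-\Pi)\|_F\le\frac34\|\hat Q(I-\Pi)\|_F$. Hence $\|\hat Q(I-\Pi)\|_F\le4\|\hat Q-Q\|_F$, and so $\|\hat Q\Pi-Q\|_F^2=o_P(M)$. Both $\hat Q\Pi$ and $Q$ have operator norm at most $2\sqrt{M/d}$. Consequently
\[
\frac d{M^2}\big\|\hat Q\Pi\hat Q^{\mathsf T}-QQ^{\mathsf T}\big\|_F^2\le\frac{16}M\|\hat Q\Pi-Q\|_F^2=o_P(1).
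\]
Thus $|\sqrt d\ip{\hat x_u}{\Pi\hat x_v}-s_us_vZ_{uv}|>\varepsilon$ for only a fraction $o_P(1)$ of the pairs of free nodes in $R'\cup\{i,j\}$. The vectors of these nodes are exchangeable, and $\Pi$ is a symmetric function of them. The probability of this event at the pair $\{i,j\}$ therefore equals the expected fraction, which tends to zero. \qed

\subsection{Proof of Proposition~\ref{prop:fast}}

By Lemma~\ref{lem:edge} we may assume $A_{ij}=0$. Here $d^2\ll|R|\ll n/\Delta$. With probability tending to one, $R$ avoids $i$, $j$ and their neighbors, and spans at most $|R|$ edges of $A$. Condition on such an $R$ and on $x_i,x_j$. The variables $\chi(x_i,x_u)\chi(x_j,x_u)$, $u\in R$, are bounded, and any two of them are independent unless their nodes are adjacent. Their average is thus within $O_P(|R|^{-1/2})=o_P(1/d)$ of
\[
\kappa_d=\int\chi(x_i,y)\chi(x_j,y)\,d\sigma(y).
\]

Expand $\chi=\sum_lc_{l,d}h_l$ in zonal harmonics normalized in $L^2(\sigma\otimes\sigma)$. Only even $l\ge2$ occur, and $\sum_lc_{l,d}^2=1$. By the addition formula, $\kappa_d=\sum_lc_{l,d}^2\,h_l(x_i,x_j)/\sqrt{n_l}$, where $n_l$ is the dimension of the spherical harmonics of degree $l$. The terms with $l\ge4$ have total $L^2$ norm at most $n_4^{-1/2}=O(d^{-2})$. Also $n_2\sim d^2/2$, $c_{2,d}\to c_2$, and $h_2=(1+o(1))(Z_{ij}^2-1)/\sqrt2$. Hence
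\[
d\,\kappa_d=c_2^2(Z_{ij}^2-1)+o_P(1).
\]
Since $p(1-p)c_2^2=2t^2\varphi(t)^2$, this gives $\hat Y_{ij}^2=Z_{ij}^2+o_P(1)$, which is the first claim. Consistency follows from the argument in Appendix~\ref{ap:entry}. \qed

\section{Proof of the thresholds}\label{ap:thresholds}

Recall that $w=\Delta/n\to0$.

\subsection{Lower bounds}

Let $D$ be the constant for the case considered, and let $N\le(1-\varepsilon)\log(1/w)/D$. Draw $A$ with independent edges of probabilities $W_e\in[cw,w/4]$, conditioned on $A\in\cA_\Delta$. Fix a pair $e=\{i,j\}$ and reveal $A_0=A\setminus\{e\}$.

In cases (i) and (iii), let $E$ be the event that $i$ and $j$ have degrees below $\Delta$ in $A_0$. In case (ii), let $E$ be the event that both are isolated in $A_0$. Before conditioning on $\cA_\Delta$, these events have probabilities at least $1/2$ and $(1-w/4)^{2n}$ respectively. Both $E$ and $\cA_\Delta$ are decreasing events, so by Harris's inequality the conditioning cannot lower these probabilities. Thus $\P(E)$ is bounded away from zero. On $E$, the conditional probability that $e\in A$ is exactly $W_e$.

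For $A_0\in E$, let $\Lambda$ be the likelihood ratio of $A_0+e$ against $A_0$ for the following observation of one subject. In each case the observation determines $B$.
\begin{enumerate}
\item[(i)] We observe $B$. By Theorem~\ref{thm:long}, $\Lambda=\ell_\bin(B_e)+o_P(1)$.
\item[(ii)] We observe the raw series up to the change $g_i\mapsto-g_i$. Since $i$ is isolated, this change preserves $\P_{A_0}$. So $\Lambda$ is the average of $L$ over the two signs, and Lemma~\ref{lem:edge} gives $\Lambda=\ell_\ab(Z_e)+o_P(1)$.
\item[(iii)] We observe the raw series. Then $\Lambda=L=\ell_\full(Z_e)+o_P(1)$.
\end{enumerate}
In each case $\E_{A_0}\Lambda^2\le C$, by Lemma~\ref{lem:edge} and Jensen's inequality. Under $A_0+e$, the variable $\log\Lambda$ therefore has mean $\E_{A_0}\Lambda\log\Lambda=D+o(1)$ and bounded variance.

Let $\Lambda_1,\dots,\Lambda_N$ be these ratios for the $N$ subjects. Given $A_0$, any estimator errs on $e$ with probability at least
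\[
\E_{A_0}\min\Big\{1-W_e,\ W_e\prod_m\Lambda_m\Big\}\ \ge\ W_e\,\P_{A_0+e}\Big(\sum_m\log\Lambda_m\le\log\frac{1-W_e}{W_e}\Big).
\]
By Chebyshev's inequality, the right side is $(1-o(1))W_e$. Summing over $e$ gives a risk of at least a constant multiple of $n\Delta$.

The edgewise oracle uses only the bits $A_e^{(m)}$ to decide on $e$. For it, the same argument applies in every regime, with the observation $B_e$ and the constant $D_\bin$.

\subsection{Upper bounds for the entrywise rules}\label{ap:entry}

Let $\ell$ be $\ell_\bin$ or $\ell_\ab$, let $D$ be its divergence, and let $N\ge(1+\varepsilon)\log(1/w)/D$. Let $\Psi(u)$ be the mean of $\ell^u$ under the limit law for a non-edge. It is also the mean of $\ell^{u-1}$ under the limit law for an edge. Since $\Psi(1)=1$ and $\Psi'(1)=D$, we can fix $u\in(0,1)$ with
\[
\Psi(u)<\beta:=\exp\Big(-\frac{(1-u)D}{1+\varepsilon/2}\Big).
\]

Let $h$ be one factor in \eqref{eq:oracle} or \eqref{eq:absrule}. It is bounded above and away from zero. For large $n$, uniformly over graphs and pairs, we have $\E h^u\le\beta$ on non-edges and $\E h^{u-1}\le\beta$ on edges. For \eqref{eq:oracle} this follows from \eqref{eq:pq}, in every regime. For \eqref{eq:absrule} it follows from Theorem~\ref{thm:short}, or from the first claim of Proposition~\ref{prop:fast}, once $K$ is large.

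The factors are independent across subjects, and $\beta^N=o(w^{1-u})$. By Markov's inequality, a non-edge is selected with probability at most $Cw^u\beta^N=o(w)$. An edge is missed with probability at most $w^{u-1}\beta^N=o(1)$. The risk is therefore $o(n^2w)+o(n\Delta)=o(n\Delta)$. This proves (i), (ii), the statement about the oracle, and the rest of Proposition~\ref{prop:fast}.

\subsection{Upper bound for growing degrees}

Let $N\ge2(1+\varepsilon)\lambda^{-2}\log(1/w)$, and fix constants with $\lambda/\sqrt{1+\varepsilon}<a'<a<\lambda$. Put $G_{ij}=\ip{g_i}{g_j}/\sqrt d$. Then $\E G_{ij}=\lambda A_{ij}$ and $G_{ij}-Z_{ij}=o_P(1)$. For fixed $\theta$, $\E e^{\theta|G_{ij}|}$ is bounded as $d\to\infty$. For $e=\{i,j\}$ write $s_e=s_is_j$ and $\tau_e=\tau_i\tau_j$.

\medskip\noindent\emph{Step 1: replacing $\bar Z$ by $G$.}
By Theorem~\ref{thm:short}, there is $\delta_n\to0$ such that $\P_A(|\hat Z_e-s_eG_e|>\delta_n)\le\delta_n$ for all $A$ and $e$. Take $K_n=\sqrt{\log(1/\delta_n)}$. The error $\xi_e=|\bar Z_e-s_eG_e|$ satisfies
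\[
\xi_e\le\delta_n+2K_n\one\{|\hat Z_e-s_eG_e|>\delta_n\}+(|G_e|-K_n)_+ .
\]
By the Cauchy--Schwarz inequality, $\E e^{\theta\xi_e}\to1$ uniformly for each fixed $\theta$. Fix $\delta>0$, and then a large $\theta\ge1$. Independence across subjects gives, for large $n$,
\[
\E\Big(\sum_m\xi_e^{(m)}-\delta N\Big)_+\le(2e^{-\theta\delta})^N\le w^2 .
\]
We sum this over all pairs and use $n^2w^2=o(n\Delta)$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:replace}
\max_{H\in\cA_\Delta}\ \sum_{e\in H}\sum_m\xi_e^{(m)}=o_P(n\Delta N).
\end{equation}

Let $J(H,\tau)$ be the objective \eqref{eq:signrule} with $G$ in place of $\bar Z$. The signs $s^{(m)}_i$ can be absorbed into $\tau$. By \eqref{eq:replace},
\begin{equation}\label{eq:nearmax}
\max_\tau J(\hat A,\tau)\ge J(A,\one)-o_P(n\Delta N).
\end{equation}

\medskip\noindent\emph{Step 2: fluctuations of $J$.}
For fixed $H\in\cA_\Delta$ and $\tau$, put
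\[
\Xi(H,\tau)=\sum_{e\in H}\sum_m\tau_e^{(m)}\big(G_e^{(m)}-\lambda A_e\big).
\]
The contribution of subject $m$ is $(2\sqrt d)^{-1}\sum_{s\le d}(y_s^{\mathsf T}Fy_s-\tr F)$. Here the $y_s$ are independent standard normal vectors, and $F=\Sigma_A^{1/2}H_m\Sigma_A^{1/2}$, where $H_m$ is the adjacency matrix of $H$ with signs $\tau^{(m)}_e$. We have $\|F\|\le2\Delta=o(\sqrt d)$ and $\|F\|_F^2\le(2+o(1))|H|$. Diagonalizing $F$ shows that, for fixed $\theta$ and uniformly in $H$ and $\tau$,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta\,\Xi(H,\tau)}\le(1+o(1))\,\theta^2N|H|/2 .
\end{equation}

The number of pairs $(H,\tau)$ with $H\subseteq A$ is at most $2^{n\Delta+nN}$. This is $e^{o(n\Delta N)}$, because $\Delta,N\to\infty$. Using \eqref{eq:mgf} with small $\theta$ of both signs, we get
\begin{equation}\label{eq:inside}
\max_{H\subseteq A,\ \tau}|\Xi(H,\tau)|=o_P(n\Delta N).
\end{equation}

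Next take $\theta=a'$. By the choice of $a'$, we have $(1-o(1))a'^2N/2\ge\log(1/w)$ for large $n$. Hence
\[
\E\sum_{H\in\cA_\Delta}\sum_\tau e^{a'(\Xi(H,\tau)-a'N|H|)}\le2^{nN}\sum_Hw^{|H|}\le2^{nN}(1+w)^{n^2}\le2^{nN}e^{n\Delta}.
\]
By Markov's inequality, simultaneously for all $H\in\cA_\Delta$ and all $\tau$,
\begin{equation}\label{eq:outside}
\Xi(H,\tau)\le a'N|H|+o_P(n\Delta N).
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Apply \eqref{eq:inside} to $\hat A\cap A$ and \eqref{eq:outside} to $\hat A\setminus A$. This gives
\[
\max_\tau J(\hat A,\tau)\le N(\lambda-a)|\hat A\cap A|-N(a-a')|\hat A\setminus A|+o_P(n\Delta N).
\]
By \eqref{eq:inside}, $J(A,\one)=N(\lambda-a)|A|+o_P(n\Delta N)$. Together with \eqref{eq:nearmax}, these bounds yield
\[
(\lambda-a)\,|A\setminus\hat A|+(a-a')\,|\hat A\setminus A|=o_P(n\Delta).
\]
Since $|\hat A\triangle A|\le n\Delta$ always, the risk is $o(n\Delta)$. This proves (iii) and completes the proof of Theorem~\ref{thm:main}. \qed

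\end{document}
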